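# Minimum Energy of Distributed Optimization: For Almost Every Hessian, Finding the Minimizer Costs No More Than Announcing It

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a connected graph minimize a strongly convex function. Each controls one variable and broadcasts to its neighbors over Gaussian links. Let $W$ be the sum, over the nodes, of the largest noise variance on an outgoing link. We give a scheme that reaches squared error $\epsilon$, with vanishing failure probability, using expected energy $(W+o(1))\ln(1/\epsilon)$. This holds on every graph, for every objective that is $C^3$ near its minimizer and whose Hessian there avoids a null set. It is the energy the nodes would need just to announce their optimal coordinates, and its leading constant involves neither the condition number nor the diameter.

For almost every Hessian the constant $W$ is optimal on trees and, with equal variances, on grids, tori and hypercubes. On other graphs with equal variances it is optimal within the average degree. Mean square accuracy costs at most three times as much.

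Over noiseless links we obtain the exact number of bits, to first order, on every graph and for almost every Hessian. There the null set cannot be removed: an integer Hessian on a four-node path needs at least $9/8$ times the generic amount. All results are asymptotic in $\epsilon$ for a fixed network, with time and local computation free.

## 1 Introduction and Problem Statement

Radio transmission dominates the energy budget of a sensor. Razavi [1] therefore asked how much transmitted energy a network needs to minimize a strongly convex function to mean squared error $\epsilon$. He proved an $\Omega(1/\epsilon)$ bound for a class of linear analog schemes and gave a digital scheme using $O(\log^2 1/\epsilon)$. He also observed that interactive coding should yield $O(\log 1/\epsilon)$. This leaves open what each digit of accuracy actually costs, and how that cost depends on the network and the objective.

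There is a natural benchmark. Suppose every node were handed its optimal coordinate and only had to announce it to its neighbors, who could then verify optimality locally. Each node would send $\frac12\ln(1/\epsilon)$ nats.

This benchmark appears unattainable, because the announcements are circular: each optimal coordinate is determined by the neighboring ones and depends on data throughout the network. Iterative methods break the circle by repetition, and pay for the condition number. Elimination breaks it by relaying data over long distances. We show that for almost every Hessian neither cost appears in the leading term.

### 1.1 Related work

The bit complexity of distributed convex optimization was introduced in [2]. Quantized methods with linear convergence are now known for optimization [3–5] and for network linear equations [6]. They use $O(\log 1/\epsilon)$ bits, with constants that depend on the conditioning of the problem and of the network. Quantized preconditioners and Newton steps reduce the dependence on conditioning when a coordinator is available [7], and our outer iteration is of this type. Noisy links with power control are treated in [8], and general protocols can be protected against noise by [9]. To our knowledge, no earlier method attains the announcement cost on a general multihop network.

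Our lower bound on energy is a cut-set argument of a familiar kind [10], combined with the Gaussian capacity per unit energy [11].

The main construction adapts interference alignment [12], in the real form of Motahari et al. [13]; see also [14]. That technique expands signals in monomials of the channel gains and relies on the Kleinbock–Margulis theorem [15]. We expand numbers in monomials of the *Hessian entries*. The degree of a monomial then plays the role of the delay variable in codes for cyclic networks [16].

Our negative result has two precedents. Harvey et al. [17] showed that a circular network code need not have a causal implementation. Etkin and Ordentlich [18] showed that rational gains reduce the degrees of freedom of interference channels. Its proof uses dependence balance [19] and conditionally independent copies [20].

### 1.2 Problem statement

Let $G$ be a connected graph on $n\ge2$ nodes, and let $N(\ell)$ be the set of neighbors of node $\ell$. Let $\mathcal F$ be the class of continuously differentiable $f:\mathbb R^n\to\mathbb R$ such that

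$$L\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le ML\|x-y\|^2 ,\tag{1.1}$$

$\|\nabla f(0)\|_\infty\le1$, and $\partial_\ell f$ depends only on the variables of $\ell$ and its neighbors. Node $\ell$ can evaluate $\partial_\ell f$ and must output an estimate $\hat x_\ell$ of $x^*_\ell$, where $x^*=\arg\min f$. Note that $\|x^*\|\le\sqrt n/L$.

A matrix is *supported on $G$* if its off-diagonal entries vanish outside the edges. Let $\mathcal A_G$ be the set of symmetric positive definite matrices supported on $G$, with Lebesgue measure on the free entries. We call $f\in\mathcal F$ *regular with Hessian $A\in\mathcal A_G$* if, for some $C$ and some $\alpha\in(0,1]$,

$$\|\nabla f(x)-A(x-x^*)\|\le C\|x-x^*\|^{1+\alpha}\quad\text{for all }x.\tag{1.2}$$

Every $f\in\mathcal F$ that is $C^3$ near $x^*$ is regular. So are the quadratics

$$f_b(x)=\tfrac12x^TAx-b^Tx,\qquad b\in[-1,1]^n .$$

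**Schemes.** The channel is the multicast channel of [1], with Gaussian noise. In slot $t$, node $\ell$ transmits $s_\ell(t)\in\mathbb R$. Each neighbor $j$ receives it with independent $\mathcal N(0,\sigma_{\ell,j}^2)$ noise added. A scheme runs for finitely many slots. Transmissions and outputs are arbitrary measurable functions of the node's oracle, its past receptions and a shared random seed. Put

$$E_\ell=\mathbb E\sum_ts_\ell(t)^2,\qquad \sigma_\ell^2=\max_{j\in N(\ell)}\sigma_{\ell,j}^2,\qquad W=\sum_\ell\sigma_\ell^2 .$$

A scheme is *$(\epsilon,\delta)$-correct* on $f$ if $\|\hat x-x^*\|^2\le\epsilon$ with probability at least $1-\delta$. It is *tracking* if, on that event, each node also knows the outputs of its neighbors. Let $E^*(A,\epsilon,\delta)$ be the infimum of $\sup_b\sum_\ell E_\ell$ over schemes that know $A$ and are $(\epsilon,\delta)$-correct on every $f_b$.

**Digital protocols.** A digital protocol has a fixed schedule of messages. Each message is a symbol from a finite alphabet, broadcast by one node and heard without error by its neighbors. The *load* $\beta_\ell$ is the sum of the logarithms of the alphabet sizes of node $\ell$'s messages. Define $\beta^*(A,\epsilon,\delta)$ like $E^*$, with the total load $\sum_\ell\beta_\ell$ in place of energy.

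Logarithms are natural, and
$$K=\tfrac12\ln(1/\epsilon).$$
Asymptotic notation refers to $\epsilon\to0$ with the network, $M$, $L$, $A$, $C$ and $\alpha$ fixed.

### 1.3 Summary of main contributions

Theorem 2 gives, on every graph, a single scheme that is $(\epsilon,\delta)$-correct on all of $\mathcal F$, for small $\epsilon$ and $\epsilon^2\le\delta\le\frac12$. It does not know the Hessian. For every regular $f$ whose Hessian avoids a fixed null set, its energy is at most

$$W\ln\frac1\epsilon+2W\ln\frac1\delta+o\Big(\ln\frac1\epsilon\Big).$$

Theorem 1 matches the first term on trees and, with equal variances, on grids, tori and hypercubes. Corollary 1 thus determines the minimum energy on these networks, for almost every Hessian, when $\delta$ vanishes slowly.

Theorem 3 shows that $\beta^*\sim nK$ on every graph, for almost every Hessian. It also shows that this is false for a particular integer Hessian. The bit cost of optimization is therefore a discontinuous function of the Hessian.

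### 1.4 Organization

Section 2 proves the lower bound and Section 3 constructs the scheme. Section 4 treats noiseless links. Section 5 states the limitations. Two proofs are given in the appendices.

## 2 Lower Bound on Communication Energy

In this section $b$ is uniform on $[-1,1]^n$, and $E_\ell$ is averaged over $b$.

**Lemma 1.** *Partition the nodes into sets $S$ and $T$. Let $\Phi$ be a fixed matrix whose columns indexed by $S$ have rank $\nu$. If the nodes of $T$ can jointly estimate $\Phi b$ to within $\sqrt\epsilon$ with probability at least $1-\delta$, then*

$$\sum_{\ell\in S}\ \sum_{j\in N(\ell)\cap T}\frac{E_\ell}{\sigma_{\ell,j}^2}\ \ge\ (1-\delta)\,\nu\ln\frac1\epsilon-O(1).\tag{2.1}$$

*Proof.* Let $\mathbb P$ be the joint law of $b$, the seed and all receptions. Let $\mathbb Q$ be the law obtained when the links from $S$ to $T$ deliver only their noise. By the chain rule, $D(\mathbb P\|\mathbb Q)$ is half the left side of (2.1).

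Under $\mathbb Q$, everything known to $T$ is independent of $b_S$. The estimate then succeeds with probability $O(\epsilon^{\nu/2})$. Data processing gives

$$D(\mathbb P\|\mathbb Q)\ge(1-\delta)\ln\frac1{\mathbb Q(\text{success})}-\ln2,$$

and (2.1) follows. ∎

For a correct scheme we may take $\Phi$ to be the rows of $A^{-1}$ indexed by $T$. The identity $A_{TT}(A^{-1})_{TS}=-A_{TS}(A^{-1})_{SS}$ then shows that

$$\nu=\operatorname{rank}A_{TS}.\tag{2.2}$$

**Theorem 1.** *Let $A\in\mathcal A_G$ be nonzero on every edge. Consider schemes that are $(\epsilon,\delta)$-correct on every $f_b$, with $\delta\to0$. Then*

$$\sum_\ell E_\ell\ge(W-o(1))\ln(1/\epsilon)$$

*in each of the following cases.*

*(a) $G$ is a tree.*

*(b) The variances are equal and $G$ is a Cartesian product $G_1\square G_2$. Here $G_1$ is a tree with at least two nodes or a cycle with at least four, and $G_2$ is any connected graph, possibly a single node.*

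*(c) The variances are equal, $G$ is a regular graph, and the scheme is tracking.*

*On any graph with equal variances and average degree $\bar d$, the bound holds with $W/\bar d$ in place of $W$.*

*Proof.* Write $\Lambda=(1-o(1))\ln(1/\epsilon)$, and let $\sigma^2$ denote the common variance when there is one.

(a) Delete an edge $\{\ell,j\}$ and let $S$ be the component containing $\ell$. Then $\nu=1$, so $E_\ell\ge\sigma_{\ell,j}^2\Lambda$. Maximize over $j$ and sum over $\ell$.

(b) Take $S=S_1\times V(G_2)$. If $G_1$ is a tree, choose $S_1$ as in (a). If it is a cycle, let $S_1$ be two adjacent nodes. The edges leaving $S$ form a matching, so by (2.2) $\nu$ is their number. Their endpoints in $S$ therefore spend at least $\sigma^2\Lambda$ on average. As $S_1$ varies, these sets of endpoints cover each node once for a tree (using one edge per node of $G_1$) and twice for a cycle. Summing gives the claim.

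(c) Let $d$ be the degree, $T=\{j\}$, and $\Phi$ the rows of $A^{-1}$ indexed by $j$ and its neighbors. These rows have rank $d+1$, so $\nu\ge d$. Hence $\sum_{\ell\in N(j)}E_\ell\ge d\sigma^2\Lambda$. Sum over $j$.

Finally, $S=\{\ell\}$ gives $E_\ell\ge\sigma^2\Lambda/|N(\ell)|$, and $\sum_\ell1/|N(\ell)|\ge n/\bar d$. ∎

## 3 Achieving the Minimum Energy Bound

### 3.1 Digital communication scheme

A *$k$-solver* for a matrix $A$ is a deterministic digital protocol in which node $\ell$ starts with $r_\ell\in[-1,1]$. At the end, $\ell$ and each of its neighbors can compute the same number $y_\ell$, and

$$\|Ay-r\|_\infty\le e^{-k}.$$

We shall build $k$-solvers in which every load is close to $k$.

The idea is to write $A$ as a multiple of $I-B$ and to choose a number system in which multiplication by $B$ moves every digit to a later position. The circular equation $y=r+By$ then determines each digit of $y_\ell$ from earlier digits of the neighbors, so no digit ever needs revision. The matrix $B$ need not be a contraction.

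For an integer polynomial $P$, let $\|P\|$ be the largest absolute value of a coefficient. There are $N=\binom{D+p}{p}$ monomials of degree at most $D$ in $p$ variables. Call $\theta\in\mathbb R^p$ *typical* if, for every $D\ge1$ and $\gamma>0$, there is $c>0$ such that

$$|P(\theta)|\ge c\,\|P\|^{-(N-1)-\gamma}\tag{3.1}$$

for all nonzero integer polynomials $P$ of degree at most $D$.

Kleinbock and Margulis [15, Theorem A] proved the following. If real analytic functions $g_1,\dots,g_m$ on a domain are, together with $1$, linearly independent over $\mathbb R$, then $(g_1(\theta),\dots,g_m(\theta))$ is not very well approximable for almost every $\theta$. That is, for each $\gamma>0$ only finitely many $q\in\mathbb Z^m$ bring $\sum_i q_ig_i(\theta)$ within $\|q\|_\infty^{-m-\gamma}$ of an integer. Applied to the nonconstant monomials, this shows that **almost every $\theta$ is typical**.

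Typical points provide number systems with almost no redundancy.

**Lemma 2.** *Fix a typical $\theta$, a degree $D$ with $N\ge3$, and $U>0$. There is a constant $C_0$ with the following property. For every $|u|\le U$ and $\xi\in(0,1]$, some integer polynomial $P$ of degree at most $D$ satisfies*

$$|P(\theta)-u|\le\xi,\qquad\|P\|\le C_0\,\xi^{-1/(N-2)}.$$

The proof is a standard transference argument and is given in Appendix A.

Call $A\in\mathcal A_G$ *aligned* if

$$A=\lambda\big(I-B(\theta)\big),\qquad B(z)=z_1B_1+\dots+z_pB_p,\tag{3.2}$$

where $\lambda>0$, the $B_i$ are integer matrices supported on $G$, and $\theta$ is typical. There are two main examples.

- **Almost every $A\in\mathcal A_G$ is aligned.** Take $\lambda=1$ and let $\theta$ list the free entries of $I-A$.
- **For every rational positive semidefinite $A_0$ supported on $G$, the matrix $A_0+\lambda I$ is aligned for almost every $\lambda>0$.** Take $p=1$, $B_1=-qA_0$ and $\theta=1/(q\lambda)$, where $q$ is a common denominator. This covers regularized graph Laplacians.

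**Proposition 1.** *Let $A$ be aligned and $\eta>0$. For all large $k$, there is a $k$-solver for $A$ in which every node has load at most $(1+\eta)k$. Its number of messages does not depend on $k$.*

*Proof.* Fix a large $D$. By Lemma 2, node $\ell$ can choose an integer polynomial $P_\ell$ of degree at most $D$ with

$$|\lambda P_\ell(\theta)-r_\ell|\le e^{-k},\qquad\|P_\ell\|=O(e^{k/(N-2)}).$$

Let $P=(P_1,\dots,P_n)^T$, and let $P^{(t)}$ be its homogeneous part of degree $t$. Define vectors of homogeneous integer polynomials by

$$X^{(0)}=P^{(0)},\qquad X^{(t)}=P^{(t)}+B(z)X^{(t-1)},\quad t=1,\dots,D.\tag{3.3}$$

In round $t$, node $\ell$ broadcasts the coefficients of $X_\ell^{(t)}$. It can compute them from $P_\ell$ and the messages of round $t-1$, because $B(z)$ is supported on $G$.

After round $D$, the top layers $X_1^{(D)},\dots,X_n^{(D)}$ are flooded. Each travels along a spanning tree rooted at its owner, so each node broadcasts each top layer at most once.

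Put $X=\sum_{t=0}^DX^{(t)}$. Summing (3.3) gives the polynomial identity

$$(I-B(z))X=P-B(z)X^{(D)}.$$

The matrix $I-B(\theta)=A/\lambda$ is invertible. Define

$$y=X(\theta)+\big(I-B(\theta)\big)^{-1}B(\theta)X^{(D)}(\theta).\tag{3.4}$$

Then $Ay=\lambda P(\theta)$, so $\|Ay-r\|_\infty\le e^{-k}$. Every node knows the second term of (3.4). Node $\ell$ and its neighbors know $X_\ell$, so they all know $y_\ell$.

It remains to count. Since $D$ and the $B_i$ are fixed, every coefficient produced by (3.3) is $O(e^{k/(N-2)})$. It therefore takes $k/(N-2)+O(1)$ nats to send. A node sends $N$ coefficients in rounds $0,\dots,D$. A top layer has

$$\binom{D+p-1}{p-1}=\frac{Np}{D+p}$$

coefficients, and a node relays at most $n$ top layers. Its load is thus at most

$$\frac N{N-2}\Big(1+\frac{np}{D+p}\Big)k+O(1),\tag{3.5}$$

spread over at most $D+1+n$ messages. Choose $D$ so that the coefficient of $k$ is less than $1+\eta$. ∎

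The second term of (3.4) is a real vector computed to full precision. It is determined by the top layers alone, which hold a vanishing fraction of the digits as $D$ grows. This is why flooding does not affect the leading term.

### 3.2 Local computation scheme

We now treat a general $f$ with unknown Hessian, still over noiseless links. Each node keeps its own coordinate of the iterate $x$ and copies of its neighbors' coordinates.

**A gradient epoch.** Suppose $\|\nabla f(x)\|_\infty\le\rho$, and put $\xi=1/(2eM\sqrt n)$. Repeat the step $x\leftarrow x-g/(ML)$, where node $\ell$ broadcasts $g_\ell$, the multiple of $\xi\rho$ nearest to $\partial_\ell f(x)$.

By (1.1), $\nabla f$ is $ML$-Lipschitz and the exact gradient step is $(1-1/M)$-Lipschitz. After $t$ steps, therefore,

$$\|x-x^*\|\le\frac{\sqrt n\rho}L\Big[\big(1-\tfrac1M\big)^t+\xi\Big],\qquad
\|\nabla f(x)\|\le M\sqrt n\rho\Big[\big(1-\tfrac1M\big)^t+\xi\Big].$$

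So $O(1)$ messages from alphabets of size $O(1)$ replace $\rho$ by $\rho/e$, for every $f\in\mathcal F$. We call this an *epoch*.

Put $K_1=\lceil K^{1/2}\rceil$, $k=\lceil K^{1/4}\rceil$ and $h=e^{-K_1/2}$.

**Phase 1.** Run $K_1$ epochs from $x=0$, so that $\|\nabla f(x)\|_\infty\le h^2$.

**Phase 2.** For $j\in N(\ell)\cup\{\ell\}$, node $\ell$ computes
$$\big(\partial_\ell f(x+he_j)-\partial_\ell f(x)\big)/h\in[-ML,ML].$$
It rounds this to a multiple of $h^2$ and floods it. All nodes obtain the same matrix $\hat A$, whose other entries are set to zero.

**Phase 3.** Among the $k$-solvers for $\hat A$ with at most $\sqrt k$ messages, all nodes select one that minimizes $\sum_\ell\sigma_\ell^2\beta_\ell$. The minimum exists because the possible values form a discrete set. For each $\epsilon$ there are finitely many possible $\hat A$, so the selection can be tabulated in advance. If there is no such solver, this phase is skipped.

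Starting with $\rho=h^2$, the nodes repeat the following step $J=\lceil K/(k-1)\rceil$ times. They run the solver on $r=-\nabla f(x)/\rho$, clipped to $[-1,1]^n$, and set

$$x\leftarrow x+\rho y,\qquad\rho\leftarrow e^{-(k-1)}\rho .$$

**Proposition 2.** *Let $f$ be regular with aligned Hessian $A$. Phases 1–3 end with $\|x-x^*\|=o(\sqrt\epsilon)$. They use $O(K^{7/8})$ messages, and $\sum_\ell\sigma_\ell^2\beta_\ell\le(W+o(1))K$.*

*Proof.* After Phase 1, $\|x-x^*\|=O(h^2)$. By (1.2),
$$\|\hat A-A\|=O(h^\alpha)=o(e^{-k}).$$
In particular, the outputs $y$ of any solver for $A$ or for $\hat A$ are $O(1)$. It follows that, for small $\epsilon$, every $(k+1)$-solver for $A$ is a $k$-solver for $\hat A$.

Fix $\eta>0$. By Proposition 1, for small $\epsilon$ the selected solver exists and has weighted load at most $(1+\eta)W(k+1)$.

We show by induction that $\|\nabla f(x)\|_\infty\le\rho$ throughout Phase 3. If this holds before a step, then no clipping occurs and $\|x-x^*\|=O(\rho)$. Applying (1.2) at $x$ and at $x+\rho y$ gives

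$$\nabla f(x+\rho y)=\rho\big[(\hat Ay-r)+(A-\hat A)y+O(\rho^\alpha)\big].$$

The bracket has maximum norm at most $(1+o(1))e^{-k}\le e^{-(k-1)}$, which completes the induction. At the end $\rho\le e^{-K_1-K}=o(\sqrt\epsilon)$.

Phases 1 and 2 have load $O(K_1)$ and use $O(K_1)$ messages. Phase 3 uses at most $J\sqrt k=O(K^{7/8})$ messages. Its weighted load is at most
$$J(1+\eta)W(k+1)=(1+\eta+o(1))WK.$$
The protocol does not depend on $\eta$, so we may let $\eta\to0$. ∎

### 3.3 Convergence and communication energy

**Theorem 2.** *Fix the network, $M$ and $L$. For all sufficiently small $\epsilon$ and all $\delta\in[\epsilon^2,\frac12]$, there is a tracking scheme that is $(\epsilon,\delta)$-correct on every $f\in\mathcal F$. If $f$ is regular with aligned Hessian, this scheme uses energy*

$$\sum_\ell E_\ell\le W\ln\frac1\epsilon+2W\ln\frac1\delta+o\Big(\ln\frac1\epsilon\Big).$$

*The last term is uniform in $\delta$, and it depends on $f$ only through $A$, $C$ and $\alpha$.*

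*Proof.* We use pulse position modulation. To send one of $m$ symbols with reliability $\tau$, node $\ell$ uses $m$ slots. It is silent except in the slot indexed by the symbol, where it sends the amplitude

$$\sigma_\ell\big(\sqrt{2(\ln m+\tau)}+\sqrt{2\tau}\big).$$

Each neighbor picks the largest reception. An error requires either an empty slot to exceed $\sigma_\ell\sqrt{2(\ln m+\tau)}$, or the noise in the occupied slot to fall below $-\sigma_\ell\sqrt{2\tau}$. Its probability is therefore at most $2e^{-\tau}$. The energy is at most

$$2\sigma_\ell^2\big(\sqrt{\ln m}+2\sqrt\tau\big)^2.\tag{3.6}$$

Run Phases 1–3 in this way with $\tau=4\ln K$. Each node acts on the symbols it has decoded and clips any out-of-range symbol it would send. It falls silent for the rest of these phases if its energy would exceed $K^2$. Enough slots are reserved for the longest possible schedule, so the following two phases start at a common time.

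**Phase 4 (certification).** Each node rounds its coordinate and its copies to the nearest point of the finite set
$$\epsilon\mathbb Z\cap[-\sqrt n/L,\sqrt n/L].$$
Put $\Gamma=\ln(2/\delta)$. Node $\ell$ sends one pulse of amplitude $\sigma_\ell(\sqrt{2\Gamma}+\sqrt{2\tau})$, in the slot indexed by its rounded coordinate.

Each neighbor inspects only the slot indexed by its own copy. It becomes *alarmed* if the reception there is below $\sigma_\ell\sqrt{2\Gamma}$. A node $\ell$ also becomes alarmed if $|\partial_\ell f|>L\sqrt{\epsilon/n}$ at the values it holds.

**Phase 5 (fallback).** For $n$ slots, each alarmed node $\ell$ sends the amplitude $2\sigma_\ell K$ and the other nodes are silent. A node that receives more than $\sigma_\ell K$ from a neighbor $\ell$ becomes alarmed.

Nodes that are not alarmed output their rounded values. Alarmed nodes restart from $x=0$ and run $K+O(1)$ epochs with reliability $5K$. The number of epochs is chosen to give $\|\nabla f(x)\|_\infty\le L\sqrt{\epsilon/n}$, and the nodes output the result.

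*Correctness.* Let $f\in\mathcal F$ be arbitrary. If some copy is wrong in Phase 4, its holder inspects pure noise. It then fails to become alarmed with probability at most $e^{-\Gamma}=\delta/2$. If all copies are right and no node is alarmed, then $\|\nabla f(\hat x)\|\le L\sqrt\epsilon$, so $\|\hat x-x^*\|^2\le\epsilon$.

A reception error occurs in Phase 5 with probability $O(e^{-K^2/2}+Ke^{-5K})=o(\epsilon^2)$. In the absence of such an error, either no node is alarmed, or all are and the epochs succeed. The total failure probability is at most $\delta/2+o(\epsilon^2)\le\delta$.

*Energy.* Let $f$ be regular with aligned Hessian. By Proposition 2, (3.6) and the triangle inequality in $\ell^2$, an error-free run of Phases 1–3 uses energy at most

$$2\Big(\sqrt{(W+o(1))K}+O\big(\sqrt{\tau K^{7/8}}\big)\Big)^2=W\ln\frac1\epsilon+o(K).$$

In particular, it does not reach the cap $K^2$. After rounding, its iterate is still within $o(\sqrt\epsilon)$ of $x^*$, so it passes the gradient test.

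Since $\Gamma=O(K)$, Phase 4 uses energy

$$2W(\sqrt\Gamma+\sqrt\tau)^2=2W\ln\frac1\delta+o(K).$$

A correct copy triggers an alarm with probability at most $e^{-\tau}$. Hence the probability of any decoding error in Phases 1–3, or of any alarm, is $O(Ke^{-\tau})=O(K^{-3})$. Every run uses energy $O(K^2)$, so these events add $o(1)$ to the expectation. ∎

**Corollary 1.** *Let the network be as in Theorem 1(a) or (b). Let $\delta\to0$ with $\ln(1/\delta)=o(\ln(1/\epsilon))$. For almost every $A\in\mathcal A_G$,*

$$\lim_{\epsilon\to0}\frac{E^*(A,\epsilon,\delta)}{\ln(1/\epsilon)}=W .$$

*The same limit holds for tracking schemes on every regular graph with equal variances.*

*Proof.* Almost every $A$ is aligned and nonzero on every edge. All the $f_b$ satisfy (1.2) with $C=0$. Apply Theorems 1 and 2. ∎

**Corollary 2.** *Under the criterion $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ of [1], energy $(3W+o(1))\ln(1/\epsilon)$ suffices for regular $f$ with aligned Hessian. The lower bounds of Theorem 1 remain valid under this criterion.*

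*Proof.* Use Theorem 2 with accuracy $\epsilon/2$ and $\delta=\epsilon L^2/(8n^2)$, and clip the outputs to $[-\sqrt n/L,\sqrt n/L]$. The squared error never exceeds $4n^2/L^2$, so its mean is at most $\epsilon$.

Conversely, by Markov's inequality, mean squared error $\epsilon$ implies $(K\epsilon,1/K)$-correctness. ∎

## 4 Digital Cost and the Arithmetic of the Hessian

Over noiseless links, the announcement cost is the exact answer on every graph for almost every Hessian. Among rational Hessians, some attain it and some do not.

**Theorem 3.**

*(a) Let $A$ be aligned and nonzero on every edge, and let $0\le\delta\le\frac12$. Then $\beta^*(A,\epsilon,\delta)=(n+o(1))K$.*

*(b) Let $A\in\mathcal A_G$ be an integer matrix with smallest eigenvalue $L$. Suppose an integer $q\ge2$ divides all off-diagonal entries and is coprime to all diagonal entries. For small $\epsilon$, there is an $(\epsilon,0)$-correct protocol for the quadratics $f_b$ in which every load is at most $K+\ln(2nq\det A/L^2)$.*

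*(c) On the path with four nodes, let*

$$A^\circ=\begin{pmatrix}1&-1&0&0\\-1&2&-1&0\\0&-1&3&-1\\0&0&-1&1\end{pmatrix}.$$

*If $\delta\to0$, then $\beta^*(A^\circ,\epsilon,\delta)\ge(\frac92-o(1))K$.*

*Proof.* (a) For the upper bound, apply Proposition 1 once, with $r=b$ and $k=K+O(1)$.

For the lower bound, fix a node $\ell$, the seed, and all entries of $b$ except $b_\ell$. The outputs of the other nodes then take at most $e^{\beta_\ell}$ values. By (2.2), each value is accurate for only a fraction $O(e^{-K})$ of the choices of $b_\ell$. Averaging over $b$ and the seed gives

$$\beta_\ell\ge K-O(1).\tag{4.1}$$

This argument uses only that $A$ is nonzero on every edge.

(b) We use $q$-adic lifting, as in [21]. Let $\Delta=\det A$ and $Q=\sqrt n\Delta/(L\sqrt\epsilon)$. Node $\ell$ rounds $Qb_\ell$ toward zero to a multiple $a_\ell$ of $\Delta$. Then $X=A^{-1}a$ is an integer vector, with

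$$\|X/Q-x^*\|\le\sqrt\epsilon,\qquad\|X\|\le\frac{n\Delta}{L^2\sqrt\epsilon}.$$

The equation $A_{\ell\ell}X_\ell=a_\ell-\sum_{j\in N(\ell)}A_{\ell j}X_j$ determines $X_\ell$ modulo $q^t$ from the neighbors' values modulo $q^{t-1}$. Each node thus broadcasts one new base-$q$ digit per round. The nodes stop once $q^t>2n\Delta/(L^2\sqrt\epsilon)$, when the residues determine $X$.

(c) Appendix B shows that $\beta_2+\beta_3\ge(\frac52-o(1))K$. Add (4.1) for nodes 1 and 4. ∎

The matrix $A^\circ$ is the Hessian of

$$\tfrac12\big[(x_1-x_2)^2+(x_2-x_3)^2+(x_3-x_4)^2+x_3^2\big].$$

By (a), adding a ridge $\frac\lambda2\|x\|^2$ lowers the leading constant from at least $9/2$ to exactly $4$, for almost every $\lambda>0$, however small.

Part (b) covers $I+q\mathcal L$ for every graph Laplacian $\mathcal L$ and every integer $q\ge2$. The rational multiples of the matrices in (b) are dense in $\mathcal A_G$.

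## 5 Conclusion and Future Work

### 5.1 Conclusion

For a regular objective with a generic Hessian, a network can find the minimizer for the leading-order energy that announcing it would take. On trees, and on grids, tori and hypercubes with equal variances, no scheme does better. Conditioning and distance affect only lower-order terms. In the digital model, the arithmetic of the Hessian can change the leading term itself.

### 5.2 Directions for future work

The lower-order terms in Theorem 2 are very large. For a fully generic Hessian, $p$ is the number of nodes plus edges, and the number $N$ of digits in (3.5) is exponential in $p$. The theorem therefore identifies a limit and does not give a practical algorithm. Theorem 3(b) shows that a small overhead is possible for some Hessians over noiseless links.

Four further questions remain open.

1. On general Gaussian networks, where neighbors can pool independent receptions, the exact constant is unknown. With equal variances our bounds differ by the average degree.
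2. Under the mean square criterion, a gap of a factor of three remains even on trees.
3. Theorem 3(c) concerns digital load. We have not proved a corresponding gap in energy for arbitrary Gaussian schemes.
4. For objectives that are not regular, our scheme is correct, but we have bounded its energy only by $O(\log^21/\epsilon)$.

## Appendix A: Proof of Lemma 2

Let $v=(v_0,\dots,v_{N-1})$ list the monomials evaluated at $\theta$, with $v_0=1$. For $Q\ge1$, consider the symmetric convex body

$$\mathcal K=\big\{a\in\mathbb R^N:\ |a_i|\le Q\ \ (i\ge1),\quad|\langle a,v\rangle|\le Q^{-(N-1)}\big\}.$$

It has volume $2^N$, and its points satisfy $\|a\|_\infty\le C_1Q$. Let $\mu_1\le\dots\le\mu_N$ be its successive minima with respect to $\mathbb Z^N$. Minkowski's second theorem gives $\mu_1\cdots\mu_N\le1$.

Put $\gamma=1/(N-1)$. Applying (3.1) to a nonzero integer point of $\mu_1\mathcal K$ gives

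$$c\,(C_1\mu_1Q)^{-(N-1)-\gamma}\le\mu_1Q^{-(N-1)}.$$

Hence $\mu_1\ge c'Q^{-\gamma/N}$. It follows that
$$\mu_N\le\mu_1^{-(N-1)}\le C_2Q^\gamma,$$
where $C_2\ge1$ does not depend on $Q$.

Choose $N$ linearly independent integer vectors in $\mu_N\mathcal K$. Expand $(u,0,\dots,0)$ in this basis and round the coefficients to integers. The result is a vector $a\in\mathbb Z^N$ with $a-(u,0,\dots,0)\in N\mu_N\mathcal K$. Therefore

$$|\langle a,v\rangle-u|\le NC_2Q^{-(N-1-\gamma)},\qquad\|a\|_\infty\le U+NC_1C_2Q^{1+\gamma}.$$

Take $Q=(NC_2/\xi)^{1/(N-1-\gamma)}$. Since $(1+\gamma)/(N-1-\gamma)=1/(N-2)$, the polynomial with coefficient vector $a$ has both required properties. ∎

## Appendix B: Proof of Theorem 3(c)

The notation here is local to this appendix. We write $H$ for entropy and $I$ for mutual information.

**The inputs.** Let $m$ be the largest odd integer with $1/m>2\sqrt\epsilon$, and put $\mu=\ln m=K-O(1)$. Take
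$$b=(0,X/m,Y/m,0),$$
with $X,Y$ independent and uniform on $\{0,\dots,m-1\}$. Fix a value of the seed for which the average failure probability is at most $\delta$.

Solving $A^\circ x=b$ gives $x_1^*=(2X+Y)/m$ and $x_4^*=(X+Y)/m$. From now on, arithmetic is modulo $m$. Put

$$P=2X+Y,\qquad R=X+Y,\qquad\text{so that}\qquad X=P-R,\qquad Y=2R-P .$$

Let $U=(U_t)$ and $V=(V_t)$ be the message sequences of nodes 2 and 3. An entry is empty when the node does not speak, and $U^t=(U_1,\dots,U_t)$. Nodes 1 and 4 have fixed inputs, so their messages are functions of the pasts of $U$ and $V$ respectively. Thus

$$U_t=\varphi_t(X,V^{t-1}),\qquad V_t=\psi_t(Y,U^t)\tag{B.1}$$

for some functions $\varphi_t,\psi_t$.

Node 1 recovers $P$ from $U$, and node 4 recovers $R$ from $V$, except with probability $\delta$. By Fano's inequality, $H(P|U)$ and $H(R|V)$ are at most $\zeta=\delta\mu+\ln2=o(K)$. Define $\bar U=(U,P)$ and $\bar V=(V,R)$. Then

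$$u:=H(\bar U)\le\beta_2+\zeta,\qquad v:=H(\bar V)\le\beta_3+\zeta.\tag{B.2}$$

**Two coupled runs.** Take a second run $(X',Y',R',V')$ that is a conditionally independent copy of the first given $\bar U$. The two runs share $U$ and $P$, and each satisfies (B.1). Since $\bar U$ is a function of $(P,R)$,

$$H(P,R,R')=2H(P,R)-H(\bar U)=4\mu-u.\tag{B.3}$$

The triple $(P,R,R')$ determines both runs. Define $c=R+R'-P$. Then

$$X=R'-c,\qquad X'=R-c,\qquad 2c=Y+Y'.\tag{B.4}$$

Let $C_t=(c,U^{t-1},V^{t-1},V'^{\,t-1})$. We bound $\Sigma=\sum_tH(U_t|C_t)$ from both sides.

**Upper bound.** By (B.1) and (B.4),

$$U_t=\varphi_t(R'-c,V^{t-1})=\varphi_t(R-c,V'^{\,t-1}).$$

Given $C_t$, the symbol $U_t$ is thus a function of $\bar V'$ and also a function of $\bar V$. Hence

$$I(\bar V;\bar V'|C_t)=H(U_t|C_t)+I(\bar V;\bar V'|C_t,U_t)\ge H(U_t|C_t)+I(\bar V;\bar V'|C_{t+1}).$$

The inequality holds because conditioning on a function of either argument, here $V_t$ and then $V'_t$, cannot increase mutual information.

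Summing over $t$ gives $\Sigma\le I(\bar V;\bar V'|c)$. The variables $(\bar V,\bar V',c)$ and $(P,R,R')$ determine each other. By (B.3),

$$\Sigma\le H(\bar V|c)+H(\bar V'|c)+H(c)-H(\bar V,\bar V',c)\le u+2v-3\mu.\tag{B.5}$$

**Lower bound.** Since $m$ is odd, (B.4) shows that $c$ is a function of $(Y,Y')$. By (B.1), $C_t$ is then a function of $(Y,Y',U^{t-1})$. Therefore

$$\Sigma\ge H(U|Y,Y')\ge H(\bar U|Y,Y')-\zeta .$$

The variables $(\bar U,Y,Y')$ determine $(P,R,R')$, because $2R=P+Y$ and $2R'=P+Y'$. Using (B.3) and $H(Y,Y')\le2\mu$, we obtain

$$\Sigma\ge2\mu-u-\zeta.\tag{B.6}$$

Comparing (B.5) with (B.6) gives $u+v\ge(5\mu-\zeta)/2$. By (B.2), $\beta_2+\beta_3\ge(\frac52-o(1))K$. ∎
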